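\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\sharp}
\newcommand{\ts}{t^\sharp}

\begin{document}
\title{Sharp error exponents for the gradient descent akin method\\ for constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the accuracy of the gradient descent akin method (GDAM) with a fixed parameter $\zeta<1$. Chen, Bletzinger, Gauger and Ye proved that its flow reaches the constraint boundary in time $O(1/(1-\zeta))$ with error $O((1-\zeta)^{1/2})$. For convex problems with one constraint, we show that the worst-case error has the exact order $(1-\zeta)^{2/3}$. The bound is independent of the dimension and also holds for the discrete iteration, so the cost of accuracy $\epsilon$ falls from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$. For multiple convex constraints, we obtain the exponent $2/3$ for the objective gap with a power barrier and prove that the logarithmic barrier cannot exceed $1/2$. For nonconvex problems with strict complementarity, we give the sharp exponent in terms of the \L ojasiewicz exponent. In particular, for every analytic problem of this kind the trajectory contains a point whose KKT error has an exponent larger than $1/2$.
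\end{abstract}

\noindent\textbf{AMS classification:} 65K05; 90C25; 90C30; 90C51

\section{Introduction}
In this paper, we sharpen the convergence theory of the method of Chen, Bletzinger, Gauger and Ye \cite{CBGY} for the problem
\begin{equation}\tag{COP}
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\ i=1,\dots,m,
\end{equation}
with $x\in\mathbb R^n$. For a single constraint $g$, put
\[
u=\frac{\nabla f}{|\nabla f|},\qquad v=\frac{\nabla g}{|\nabla g|},\qquad s=-u-\zeta v,\qquad \delta=1-\zeta ,
\]
where $\zeta\in[0,1)$ and $|\cdot|$ is the Euclidean norm. The iteration and its flow are
\begin{equation}\tag{GDAM}\label{gdam}
x_{k+1}=x_k+\alpha_k s(x_k),\qquad\qquad \dot x=s(x).
\end{equation}
For multiple constraints, the logarithmic barrier takes the place of $g$. The flow starts inside the feasible set and first meets its boundary at a time $\ts$ and a point $\xs$. The error is measured by $r=|u+v|$. The main quantitative result of \cite[Lemma 5.10 and Theorem 5.12]{CBGY} is
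\begin{equation}\label{old}
\ts\le C/\delta,\qquad r(\xs)\le\sqrt{2\delta}.
\end{equation}
The error bound uses only the sign of $\dot g$ at the time $\ts$. However, the trajectory approaches the boundary at speed $O(\delta)$, and so it spends a long time optimizing close to it. We quantify what is gained during that time.

\subsection{Main contributions}
\begin{enumerate}
\item For convex problems with one constraint, $r(\xs)$ and $f(\xs)-f^\star$ are $O(\delta^{2/3})$, both for the flow and for the iteration (Theorem \ref{thm:convex}). No nondegeneracy is assumed. Under growth of order $p$, the two exponents rise to $\frac{2p-2}{3p-4}$ and $\frac{2p}{3p-4}$.
\item For multiple convex constraints with independent active gradients, a barrier of power $\kappa\ge1$ gives the objective gap $O(\delta^{(2\kappa+2)/(3\kappa+4)})$. This is $O(\delta^{2/3})$ for $\kappa\ge\log(1/\delta)$ (Theorem \ref{thm:power}).
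\item For nonconvex problems and the logarithmic barrier, the KKT error falls to $O(\delta^{\vartheta/(3\vartheta-1)})$ near a strictly complementary KKT point with \L ojasiewicz exponent $\vartheta\in(\frac12,1)$. At a nondegenerate minimizer, the error of $\xs$ is $O(\delta)$ (Theorem \ref{thm:loj}). These bounds refer to (COP) itself, whereas the multi-constraint bound of \cite{CBGY} refers to an approximating problem.
\item The exponents in 1 and 3, and the exponent $2/3$ in 2, are optimal. Under the assumptions of \cite{CBGY} alone, no exponent larger than $1/2$ is valid for all problems, so some additional hypothesis is unavoidable (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Organization of paper}
Section \ref{sec:related} discusses earlier work, and section \ref{sec:example} explains the exponent $2/3$ informally. Section \ref{sec:single} treats a single convex constraint and section \ref{sec:multi} treats multiple constraints. The lower bounds are in section \ref{sec:lower}, followed by a discussion in section \ref{sec:disc}.

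\section{Related works}\label{sec:related}
\subsection{GDAM and barrier methods}
The flow was first analysed by Chen, Chen and Bletzinger \cite{CCB}. They proved the time bound in \eqref{old}, and convergence to the central path as $\zeta\to1$ under a relative convexity condition. To our knowledge, \eqref{old} is the best published bound on $r(\xs)$, also for convex problems. The identities \eqref{id} and the argument of Lemma \ref{lem:basic} come from \cite{CBGY,CCB}.

Logarithmic and inverse barriers are classical \cite{FM}, and Hinder and Ye \cite{HY} give iteration bounds for the logarithmic barrier with nonconvex constraints. Our results concern GDAM. They do not lower the oracle complexity of convex programming, for which accelerated methods are available \cite{NesBook}.

\subsection{Gradient descent for convex functions}
The speed of a convex gradient flow is nonincreasing \cite{Brezis}. Nesterov \cite{Nes} bounds the gradient by using one part of a run to reduce the objective gap and another to reduce the gradient. Section \ref{sec:single} adapts both ideas to the field $s$, which is in general not a gradient. Balancing the length of a time window against a drift is familiar from nonstationary optimization \cite{BGZ}.

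\subsection{Dynamical systems approaches}
For small $\delta$, the flow is a slow--fast system. With one constraint and a nondegenerate central path, singular perturbation theory \cite{Fen} predicts a lag of order $\delta$, and fractional powers are known to appear at folds \cite{KS}. That theory does not directly cover arbitrary degeneracy, or corners of the feasible set, where the normalized barrier gradient has no limit. Qualitative limits of slowly driven gradient flows are studied in \cite{AR,ARS}. The use of the \L ojasiewicz inequality \cite{Loj} for perturbed gradient flows is also well established, see for example \cite{CJ}.

\section{An illustrative example and intuition}\label{sec:example}
This section is heuristic and is not used in the proofs. Write $x=(\xi,\eta)$ and $t_+=\max\{t,0\}$, and take
\[
f=-\eta+(\eta+a\xi^2)_+^2,\qquad g=\eta,\qquad x_0=(1,-1),
\]
with a small $a>0$. The solution is the origin. The trajectory rises at speed about $\delta$. It feels the variable $\xi$ only in the layer $-a\le\eta\le0$, which it crosses in time about $a/\delta$ with lateral speed about $a^2$. The lateral displacement is thus about $a^3/\delta$. If $a$ is a small multiple of $\delta^{1/3}$, then $\xi$ hardly moves, and the final error has order $a^2\approx\delta^{2/3}$. The next section shows that no convex problem behaves worse.

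\section{The solution error for a single convex constraint}\label{sec:single}
\subsection{Assumptions and basic results}
Throughout the paper, $\zeta\in[\frac12,1)$, the point $x_0$ is strictly feasible, and $K$ is the set of feasible points with $f(x)\le f(x_0)$. The first four assumptions below are those of \cite{CBGY}, except that we need (A2) and (A3) only on $K$.
\begin{itemize}
\item[(A1)] $f$ is coercive.
\item[(A2)] $\nabla f\ne0$ on $K$.
\item[(A3)] $\nabla g\neq0$ on $K$.
\item[(A4)] The objective and constraint functions are $C^2$.
\item[(A5)] The objective and constraint functions are convex.
\end{itemize}
Let $f^\star$ be the optimal value and $X^\star$ the solution set. For $2\le p<\infty$, we also consider the growth condition
\begin{equation}\tag{G$_p$}\label{G}
f(x)-f^\star\ge\mu\dist(x,X^\star)^p\quad\text{for all feasible $x$ with }\dist(x,K)\le1,
\end{equation}
where $\mu>0$. By convention, (G$_\infty$) imposes no condition.

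Since $K$ is compact, we can fix $M\ge1$ such that
\begin{itemize}
\item $|\nabla f|$ and $|\nabla g|$ lie in $[1/M,M]$ on $K$;
\item both Hessians have operator norm at most $M$ within distance $1$ of $K$;
\item $\operatorname{diam}K\le M$ and $g(x_0)\le-1/M$.
\end{itemize}
In this section, $c$ and $C$ are positive constants that depend only on $M$, $p$ and $\mu$, and may change from line to line. From $\ip uv=r^2/2-1$ we get
\begin{equation}\label{id}
\ip su=-\delta-\tfrac12\zeta r^2,\qquad \ip sv=\delta-\tfrac12r^2,\qquad |s|^2=\delta^2+\zeta r^2 .
\end{equation}

\begin{definition}[Solution point of the iteration]
Step sizes are \emph{admissible} if $0<\alpha_k\le\bar\alpha:=1/(16M^2)$ and $\sum_k\alpha_k=\infty$. The first step that reaches or crosses the boundary is shortened so that it ends on the boundary. Its end point $x_N$ is the solution point $\xs$. We write $t_k=\sum_{j<k}\alpha_j$.
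\end{definition}

\begin{lemma}[Solution time]\label{lem:time}
Suppose that (A1)--(A5) hold and the steps are admissible. Then $N$ is finite, $x_0,\dots,x_N\in K$, and
\[
c/\delta\le t_N\le C/\delta,\qquad |g(x_k)|\le2M\delta\,(t_N-t_k).
\]
\end{lemma}
\begin{proof}
Let $x\in K$, $0<\alpha\le\bar\alpha$ and $x^+=x+\alpha s(x)$. The Taylor remainders of $f$ and $g$ are at most $\frac12M\alpha^2|s|^2\le\alpha(\delta^2+\zeta r^2)/(32M)$. By \eqref{id},
\begin{equation}\label{fg}
f(x^+)\le f(x)-\frac{\alpha\delta}{2M},\qquad g(x^+)\le g(x)+2M\alpha\delta .
\end{equation}
As $f(x_0)-f^\star\le M^2$, the first inequality gives $N<\infty$ and $t_N\le2M^3/\delta$. Summing the second from $k$ to $N-1$ bounds $|g(x_k)|$. The case $k=0$ gives $t_N\ge1/(2M^2\delta)$.
\end{proof}

\subsection{Three estimates for one step}
By (A2), $g=0$ on $X^\star$. Let $\lambda=|\nabla f|/|\nabla g|\in[M^{-2},M^2]$ be the multiplier at a solution, and put
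\[
\ell=f+\lambda g-f^\star .
\]
This convex function has minimum $0$ on $\mathbb R^n$. Let $\Lambda=(1+\lambda)M$. For $x\in K$ we have $|\nabla\ell|\le\Lambda$, and hence $0\le\ell(x-\nabla\ell/\Lambda)\le\ell-|\nabla\ell|^2/(2\Lambda)$. Therefore
\begin{equation}\label{grad}
\bigl|\lambda|\nabla g|-|\nabla f|\bigr|\le|\nabla\ell|\le C\sqrt\ell\quad\text{on }K.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that (A1)--(A5) hold. There is a constant $C_1=C_1(M)>0$ such that the functions
\[
W=\dist(\cdot,X^\star)^2+C_1\ell,\qquad \psi=\min\{r^2,2\delta\}
\]
satisfy, for $x\in K$, $0<\alpha\le\bar\alpha$ and $x^+=x+\alpha s(x)$,
\begin{align}
\ell(x^+)&\le\ell+\alpha\bigl(C\delta\sqrt\ell+C\delta^2-cr^2\bigr),\label{e1}\\
W(x^+)&\le W+\alpha\bigl(Cg^2+C\delta^2-c\ell\bigr),\label{e2}\\
\psi(x^+)&\le\psi+C\alpha\delta^2.\label{e3}
\end{align}
The right-hand sides are evaluated at $x$.
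\end{lemma}
\begin{proof}
By \eqref{id} and \eqref{grad},
\[
\ip{\nabla\ell}{s}=\delta\bigl(\lambda|\nabla g|-|\nabla f|\bigr)-\tfrac12\bigl(\zeta|\nabla f|+\lambda|\nabla g|\bigr)r^2
\le C\delta\sqrt\ell-\frac{(1+\lambda)\zeta r^2}{2M}.
\]
The Taylor remainder of $\ell$ is at most $\alpha(1+\lambda)(\delta^2+\zeta r^2)/(32M)$. This proves \eqref{e1}.

Let $x^\star$ be the point of $X^\star$ nearest to $x$. By convexity, $\ip{\nabla f}{x-x^\star}\ge\ell-\lambda g$ and $\ip{\nabla g}{x-x^\star}\ge g$. With \eqref{grad} and Young's inequality,
\[
\ip s{x-x^\star}\le-\frac{\ell}{|\nabla f|}+g\,\frac{\lambda|\nabla g|-\zeta|\nabla f|}{|\nabla f||\nabla g|}
\le-\frac\ell M+C|g|(\sqrt\ell+\delta)\le-\frac{\ell}{2M}+C(g^2+\delta^2).
\]
Thus $\dist(\cdot,X^\star)^2$ increases by at most $\alpha(-\ell/M+Cg^2+C\delta^2+r^2)$. We add $C_1$ times \eqref{e1}, with $C_1$ so large that the term $r^2$ is absorbed. Applying Young's inequality to $\delta\sqrt\ell$ then gives \eqref{e2}.

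For \eqref{e3}, let $h$ be $f$ or $g$. Put $w=\nabla h(x)/|\nabla h(x)|$, and let $\Delta w$ be the change of this unit vector from $x$ to $x^+$. Put
\[
a=\nabla h(x^+)-\nabla h(x),\qquad b=|\nabla h(x^+)|\ge\frac1M-2M\alpha\ge\frac1{2M},\qquad z=\frac{|a|}b .
\]
We have $a=\alpha Hs$ for an averaged Hessian with $0\preceq H\preceq MI$, so $\ip sa\ge|a|^2/(\alpha M)$. Moreover, $b\,\Delta w=a-(b-|\nabla h(x)|)w$ and $\bigl|b-|\nabla h(x)|\bigr|\le|a|$. Hence $|\Delta w|\le2z$ and
\[
|\Delta w|^2-\ip s{\Delta w}\le4z^2-\frac{z^2}{2\alpha M^2}+z|\ip sw|
\le-\frac{z^2}{4\alpha M^2}+z|\ip sw|\le\alpha M^2\ip sw^2 .
\]
Now $s(x^+)=s-\Delta u-\zeta\Delta v$ and $|\Delta u+\zeta\Delta v|^2\le2|\Delta u|^2+2\zeta|\Delta v|^2$. Using \eqref{id}, we obtain
\[
\zeta\bigl(r(x^+)^2-r^2\bigr)=|s(x^+)|^2-|s|^2\le4\alpha M^2\bigl(\delta+\tfrac12r^2\bigr)^2 .
\]
This gives \eqref{e3} if $r^2\le2\delta$. If $r^2>2\delta$, then $\psi(x^+)\le2\delta=\psi$.
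\end{proof}

\subsection{An upper bound of the error in terms of $\zeta$}
We apply the three estimates one after another on the last part of the run. A subscript $k$ denotes evaluation at $x_k$. Given $T$ with $1\le T\le t_N/3$, let $k_j$ be the first index with $t_{k_j}\ge t_N-jT$, for $j=0,\dots,3$. In each block $k_j\le k<k_{j-1}$, the steps sum to a number in $[T/2,2T]$. By Lemma \ref{lem:time}, $|g_k|\le C\delta T$ for $k\ge k_3$.

\begin{lemma}\label{lem:window}
In this setting, suppose that $W_{k_2}\le A\delta^2T^3$. Then
\[
\ell_N\le C\delta^2T^2,\qquad\psi_N\le C\delta^2T,
\]
where $C$ also depends on $A$.
\end{lemma}
\begin{proof}
Summing \eqref{e2} over $k_2\le k<k_1$ gives $\sum\alpha_k\ell_k\le C\delta^2T^3$. Hence $\ell_i\le C\delta^2T^2$ for some $i$ in this block. By \eqref{e1} and Young's inequality,
\[
\ell_{k+1}+c\alpha_kr_k^2\le(1+\alpha_k/T)\ell_k+C\alpha_k\delta^2T .
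\]
Since $t_N-t_i\le2T$, Gronwall's inequality gives $\ell_k\le C\delta^2T^2$ for $i\le k\le N$. Summing the same inequality over $k_1\le k<N$ now gives $\sum\alpha_kr_k^2\le C\delta^2T^2$. Hence $\psi_j\le r_j^2\le C\delta^2T$ for some $j$ in the last block. Finally, we sum \eqref{e3} from $j$ to $N-1$.
\end{proof}

\begin{theorem}\label{thm:convex}
Suppose that (A1)--(A5) hold. Let $\xs$ be the solution point of the flow, or of the iteration with admissible steps. Then
\[
r(\xs)\le C(1-\zeta)^{2/3},\qquad f(\xs)-f^\star\le C(1-\zeta)^{2/3},
\]
where $C$ depends only on $M$. If \eqref{G} also holds, then, with $C=C(M,p,\mu)$,
\[
r(\xs)\le C(1-\zeta)^{\frac{2p-2}{3p-4}},\qquad f(\xs)-f^\star\le C(1-\zeta)^{\frac{2p}{3p-4}} .
\]
\end{theorem}
\begin{proof}
We first treat the iteration. Since $r\le2$ and $f-f^\star\le M^2$ on $K$, we may assume that $\delta\le c$. Put $T=\delta^{-(2p-4)/(3p-4)}$, which means $T=\delta^{-2/3}$ for $p=\infty$. Then $1\le T\le t_N/3$. It suffices to show that
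\begin{equation}\label{goal}
W_{k_2}\le C\omega,\qquad\text{where }\omega=\delta^2T^3 .
\end{equation}
Indeed, Lemma \ref{lem:window} then gives $f(\xs)-f^\star=\ell_N\le C\delta^2T^2$ and $\psi_N\le C\delta^2T<2\delta$. Thus $r_N^2=\psi_N$, and these are the stated bounds.

For $p=\infty$, we have $\omega=1$, and \eqref{goal} holds because $W\le C$ on $K$.

Let $p<\infty$. We claim that $W^{p/2}\le C(\ell+g^2)$ on $K$. This is clear where $M|g(x)|>1$. Otherwise, convexity of $g$ gives a boundary point $y=x+\tau v$ with $0\le\tau\le M|g(x)|$. By \eqref{grad} and Taylor's formula, $f(y)-f^\star=\ell(y)\le C(\ell+g^2)$. By \eqref{G}, we get $\dist(x,X^\star)^p\le C(\ell+g^2)$. Also $\ell^{p/2}\le C\ell$, and the claim follows. With \eqref{e2} and Lemma \ref{lem:time}, it yields
\begin{equation}\label{rec}
W_{k+1}\le W_k-c_1\alpha_kW_k^{p/2}+C\alpha_k\delta^2(1+t_N-t_k)^2,\qquad 0<c_1\le1 .
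\end{equation}

For $p=2$, we have $T=1$ and $t_{k_2}\ge t_N-2\ge c/\delta$. Unrolling \eqref{rec} gives
\[
W_{k_2}\le Ce^{-c/\delta}+C\delta^2\sum_{k<k_2}\alpha_ke^{-c_1(t_N-t_k)}(1+t_N-t_k)^2\le C\delta^2 .
\]

For $2<p<\infty$, the choice of $T$ gives $\omega^{p/2}=\delta^2T^2=\omega/T$. Thus the last term of \eqref{rec} is at most $C\alpha_k\omega^{p/2}$ for $k\ge k_3$. Suppose that $W_k>A\omega$ for all $k_3\le k\le k_2$, where $A$ is a large constant. Then $W_{k+1}\le W_k-\frac12c_1\alpha_kW_k^{p/2}$ on this block. Since $w\mapsto w^{1-p/2}$ is convex, $W_{k+1}^{1-p/2}\ge W_k^{1-p/2}+c\alpha_k$. Summation gives
\[
A^{1-p/2}\,T=(A\omega)^{1-p/2}\ge cT,
\]
which is false for large $A$. So $W_k\le A\omega$ for some $k\in[k_3,k_2]$. By \eqref{rec}, $W$ increases by at most $C\omega$ from that index to $k_2$. This proves \eqref{goal}.

For the flow, we divide \eqref{fg} and \eqref{e1}--\eqref{e3} by $\alpha$ and let $\alpha\to0$. All functions involved are locally Lipschitz, so the corresponding differential inequalities hold almost everywhere along the trajectory. The same proof then applies, with integrals in place of sums and $\ts$ in place of $t_N$.
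\end{proof}

\begin{remark}
With $\alpha_k=\bar\alpha$, Lemma \ref{lem:time} gives $N\le C/\delta$. The choice $\delta=c\epsilon^{3/2}$ therefore yields error and objective gap at most $\epsilon$ in $O(\epsilon^{-3/2})$ iterations. The fixed-length rule $\alpha_k=\beta/|s(x_k)|$ of \cite{CBGY} is admissible if $\beta\le\bar\alpha\delta$, because $\delta\le|s|\le2$.
\end{remark}

\section{The method for multiple constraints}\label{sec:multi}
\subsection{Assumptions and basic results}
This section concerns the flow. We assume (A1), (A2), (A4) and
\begin{itemize}
\item[(A3$'$)] at each point of $K$, the gradients of the active constraints are linearly independent.
\end{itemize}
Put $d_i=-g_i$ and $d=\min_id_i$. We consider the barriers
\[
\Phi_0=-\sum_i\log d_i,\qquad \Phi_\kappa=\frac1\kappa\sum_id_i^{-\kappa}\quad(\kappa\ge1),
\]
so that $\nabla\Phi_\kappa=\sum_id_i^{-\kappa-1}\nabla g_i$ in both cases. The method of \cite{CBGY} is the case $\kappa=0$. Constants may now depend on the problem and on $x_0$, but not on $\zeta$, $\kappa$ or the trajectory.

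A \emph{trajectory} is a maximal, strictly feasible, absolutely continuous solution of $\dot x=-u-\zeta v$ with $x(0)=x_0$ and $v=\nabla\Phi_\kappa/|\nabla\Phi_\kappa|$. Where $\nabla\Phi_\kappa=0$, we allow any $v$ with $|v|\le1$. The safeguard of \cite{CBGY} is the choice $v=0$, up to a change of time. This differential inclusion is upper semicontinuous with compact convex values, so trajectories exist \cite{Fil}.

By (A3$'$) and compactness,
\begin{equation}\label{LI}
|z|\le C\Bigl(\Bigl|\sum_iz_i\nabla g_i(x)\Bigr|+\sum_i|z_i|d_i(x)\Bigr)\qquad(x\in K,\ z\in\mathbb R^m).
\end{equation}
Taking $z_i=(d/d_i)^{\kappa+1}$ shows that
\begin{equation}\label{bar}
c\le d^{\kappa+1}|\nabla\Phi_\kappa|\le C\qquad\text{for $x\in K$ with $0<d\le c$}.
\end{equation}
At such points $v$ is a unit vector and \eqref{id} holds. The multiplier estimates $y_i(x)=|\nabla f|\,d_i^{-\kappa-1}/|\nabla\Phi_\kappa|$ satisfy there
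\begin{equation}\label{mult}
\nabla f+\sum_iy_i\nabla g_i=|\nabla f|(u+v),\qquad 0<y_i\le Cd/d_i .
\end{equation}

\begin{definition}[KKT error]
For $x\in K$, let
\[
e(x)=\min_{y\ge0}\Bigl(\Bigl|\nabla f(x)+\sum_iy_i\nabla g_i(x)\Bigr|+\sum_iy_id_i(x)\Bigr).
\]
\end{definition}
By \eqref{LI}, the minimum can be restricted to a fixed ball. Hence $e$ is continuous, and its zeros are the KKT points in $K$. For $m=1$, the quantities $e(\xs)$ and $r(\xs)$ agree up to constant factors.

\begin{lemma}\label{lem:basic}
Every trajectory stays in $K$ and converges, at a time $\ts\le C/\delta$, to a point $\xs$ with $d(\xs)=0$ and $e(\xs)\le C\sqrt\delta$.
\end{lemma}
\begin{proof}
We have $\dot f\le-c\delta$ and $|\dot x|\le2$. This gives the time bound and the limit, and $d(\xs)=0$ by maximality. Since $\Phi_\kappa\to\infty$, there are times tending to $\ts$ at which $\dot\Phi_\kappa>0$. At these times $r^2<2\delta$ by \eqref{id}, and $e\le C(r+d)$ by \eqref{mult}.
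\end{proof}

\subsection{Convex problems: a formulation based on power barriers}
With the logarithmic barrier, even an inactive constraint can destroy the exponent $2/3$, see Theorem \ref{thm:lower}(iv). A steeper barrier restores it.

\begin{theorem}\label{thm:power}
Suppose that (A1), (A2), (A3$'$), (A4) and (A5) hold. For every $\kappa\ge1$,
\[
f(\xs)-f^\star\le C(1-\zeta)^\gamma,\qquad\gamma=\frac{2\kappa+2}{3\kappa+4},
\]
where $C$ is independent of $\zeta$ and $\kappa$. In particular, the gap is $O((1-\zeta)^{2/3})$ if also $\kappa\ge\log(1/\delta)$.
\end{theorem}
\begin{proof}
We may assume that $\delta$ is small. Let $\Psi=(\sum_id_i^{-\kappa})^{-1/\kappa}$, extended by $0$ on the boundary. This function is concave on the feasible set, $d/m\le\Psi\le d$, and
\[
\nabla\Psi=-\sum_i(\Psi/d_i)^{\kappa+1}\nabla g_i=-\Psi^{\kappa+1}\nabla\Phi_\kappa .
\]
Thus $|\nabla\Psi|\le C$ in $K$. Since $(\Psi/d)^{\kappa+1}\ge m^{-2}$, \eqref{bar} gives $|\nabla\Psi|\ge c$ where $d\le c$. By \eqref{id}, $\dot\Psi\ge-C_2\delta$ for a constant $C_2\ge1$, and hence $\ts\ge c/\delta$. Put
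\[
T=\delta^{-\gamma},\qquad J=[\ts-T,\ts),\qquad S=C_2\delta T,\qquad\tau=S^{\frac{\kappa+1}{\kappa+2}} .
\]
On $J$, the function $\Psi(x(t))$ is at most $S$ and has total variation at most $2S$. Also $\delta\le S\le C\delta^{1/3}$ and $S^2\le\tau^2\le C\delta^\gamma$.

Let $x^\star$ be a solution and $y^\star$ its multiplier, which is nonzero by (A2). Put $\nu=\kappa/(\kappa+1)$, $\|y\|_\nu=(\sum_iy_i^\nu)^{1/\nu}$ and $\lambda=\|y^\star\|_\nu\le m\sum_iy_i^\star$. H\"older's inequality gives $\lambda\Psi\le\sum_iy_i^\star d_i$. Therefore
\[
\ell:=f-f^\star-\lambda\Psi\ \ge\ \mathcal L:=f-f^\star-\sum_iy_i^\star d_i\ \ge\ 0 .
\]
As in \eqref{grad}, $|\nabla\mathcal L|\le C\sqrt{\mathcal L}$ on $K$.

\emph{Step 1: $\ell$ grows slowly on $J$.} We apply \eqref{LI} to $y(x)-y^\star$. By \eqref{mult} and $\sum_iy^\star_id_i\le\ell+\lambda\Psi$, this gives
\[
|y-y^\star|\le C(r+\sqrt\ell+S).
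\]
Componentwise, $y\ge(1-C|y-y^\star|)_+\,y^\star$, so $\lambda-\|y\|_\nu\le C|y-y^\star|$. Moreover, $\sum_i(\Psi/d_i)^\kappa=1$ implies $\|y\|_\nu=|\nabla f|/|\nabla\Psi|$. By \eqref{id},
\[
\dot\ell\le\delta|\nabla\Psi|\bigl(\lambda-\|y\|_\nu\bigr)-cr^2\le C\delta(\sqrt\ell+S).
\]
Thus $\sqrt{\ell+S^2}$ has derivative at most $C\delta$, and
\begin{equation}\label{slow}
f(\xs)-f^\star=\ell(\xs)\le C\bigl(\ell(x(t))+S^2\bigr)\qquad(t\in J).
\end{equation}

\emph{Step 2: a comparison point.} The active constraints form a submersion at $x^\star$. Hence there is a point $z$ with $|z-x^\star|\le C\tau$ and
\[
d_i(z)=2S(\lambda/y_i^\star)^{1/(\kappa+1)}\ \text{ if }y_i^\star>0,\qquad d_i(z)\ge2\tau\ \text{ if }y^\star_i=0 .
\]
Then $\sum_iy_i^\star d_i(z)=2S\lambda$ and $\sum_{y_i^\star>0}d_i(z)^{-\kappa}=(2S)^{-\kappa}$. Since $S(S/\tau)^\kappa=\tau^2\le S^{4/3}$,
\[
\Psi(z)\ge2S\bigl(1+m(S/\tau)^\kappa\bigr)^{-1/\kappa}\ge2S-2m\tau^2\ge S .
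\]
As $\mathcal L$ and its gradient vanish at $x^\star$, we get $\ell(z)=\mathcal L(z)+\lambda(2S-\Psi(z))\le C\tau^2$.

\emph{Step 3: $\ell$ is small somewhere on $J$.} Let $\theta(t)=\Psi(x(t))/\Psi(z)\in[0,1]$ and $z_t=x^\star+\theta(t)(z-x^\star)$. Concavity gives $\Psi(z_t)\ge\Psi(x(t))$, and hence $\ip v{x-z_t}\ge0$. Convexity gives $f(z_t)\le f^\star+\lambda\Psi(x)+C\tau^2$, and hence $\ip{\nabla f}{x-z_t}\ge\ell-C\tau^2$. It follows that
\[
\frac d{dt}|x-z_t|^2\le-c\ell+C\tau^2+C|\dot\theta| .
\]
Since $\int_J|\dot\theta|\le2$, integration gives a time $t\in J$ with $\ell\le C(1/T+\tau^2)\le C\delta^\gamma$. We conclude by \eqref{slow}. The last assertion follows from $\frac23-\gamma=\frac{2}{9\kappa+12}$.
\end{proof}

\subsection{Nonconvex problems and the logarithmic barrier}
Let $\kappa=0$, and drop (A5). Let $\bar x\in K$ be a KKT point with active set $I$ and multiplier $\bar y$. We assume \emph{strict complementarity}: $\bar y_i>0$ for all $i\in I$. By (A2), $I$ is nonempty, and strict complementarity is automatic for $m=1$. Put $\sigma=\max_{i\in I}d_i$. The next lemma shows that all constraints in $I$ become active at the same time, and slowly.

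\begin{lemma}\label{lem:slack}
For each sufficiently small $\rho>0$, there are $c_0,\delta_0,C>0$ with the following property. If $\delta\le\delta_0$ and $|\xs-\bar x|<\rho/2$, then $T_0:=c_0\delta^{-1/2}\le\ts$, and
\[
|x(t)-\bar x|<\rho,\qquad\sigma(x(t))\le C\delta(\ts-t)\qquad\text{for }\ts-T_0\le t\le\ts .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the open ball of radius $\rho$ about $\bar x$. We take it so small that $x_0\notin\mathcal B$, that \eqref{bar} applies in it, and that $d_i\ge c$ in it for $i\notin I$. By \eqref{LI} and \eqref{mult},
\[
|y(x)-\bar y|\le C(r+|x-\bar x|).
\]
For small $\rho$ there is thus $r_0>0$ such that $r\le r_0$ implies $y_i\in[\bar y_i/2,2\bar y_i]$ for $i\in I$. Since $y_id_i$ does not depend on $i$,
\begin{equation}\label{comp}
r\le r_0\quad\Longrightarrow\quad\sigma\le Cd .
\end{equation}

Now put $\Psi=\exp(-\Phi_0/|I|)$. In $\mathcal B$ we have $cd\le\Psi\le C\sigma$ and
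\[
\dot\Psi=|I|^{-1}\,\Psi|\nabla\Phi_0|\,\bigl(\tfrac12r^2-\delta\bigr).
\]
By \eqref{bar} and \eqref{comp}, the factor $\Psi|\nabla\Phi_0|$ is always at least $c$, and it is at most $C$ when $r\le r_0$. When $r>r_0$ and $4\delta\le r_0^2$, we have $r^2/2-\delta\ge r^2/4$. In both cases $\dot\Psi\ge cr^2-C\delta$.

Suppose that the trajectory lies in $\mathcal B$ on $(t,\ts]$, and put $h=\ts-t$. As $\Psi(\xs)=0$,
\begin{equation}\label{energy}
\Psi(x(t))+c\int_t^{\ts}r^2\le C\delta h .
\end{equation}
Since $|s|\le\delta+r$, the Cauchy--Schwarz inequality bounds the length of this arc by $C\sqrt\delta\,h$. This is less than $\rho/2$ if $h\le T_0$ and $c_0$ is small. Followed backwards for a time $T_0$, the trajectory can therefore neither leave $\mathcal B$ nor reach $x_0$.

By \eqref{energy}, the times in $[t,\ts)$ with $r>r_0$ have measure at most $C\delta h$. For small $\delta$, there is thus a time $t'\in[t,\ts)$ with $t'-t\le C\delta h$ and $r\le r_0$. At that time, $\sigma\le Cd\le C\Psi\le C\delta h$. Since $\sigma(x(\cdot))$ is Lipschitz, $\sigma(x(t))\le C\delta h$. The case $t=\ts$ follows by continuity.
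\end{proof}

Near $\bar x$, the set $\mathcal M=\{x:g_i(x)=0,\ i\in I\}$ is a $C^2$ manifold. Let $\Pi(z)$ be the orthogonal projector onto its tangent space at $z$, and let $G(z)=\Pi(z)\nabla f(z)$. We say that $\bar x$ has \emph{\L ojasiewicz exponent} $\vartheta\in[\frac12,1)$ if
\begin{equation}\label{loj}
|f(z)-f(\bar x)|^\vartheta\le C|G(z)|\qquad\text{for $z\in\mathcal M$ near $\bar x$}.
\end{equation}
For real-analytic data such an exponent exists, by the gradient inequality of \cite{Loj} in an analytic chart. Every larger exponent below $1$ is then valid as well.

\begin{theorem}\label{thm:loj}
Suppose that (A1), (A2), (A3$'$) and (A4) hold. Let $\bar x\in K$ be a strictly complementary KKT point with \L ojasiewicz exponent $\vartheta$. There are a neighborhood $U$ of $\bar x$ and constants $\delta_0,C>0$ such that the following hold whenever $\delta\le\delta_0$ and $\xs\in U$.
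\begin{itemize}
\item[(i)] $\xs\in\mathcal M$ and $f(\xs)\le f(\bar x)+C\delta^{1/(3\vartheta-1)}$.
\item[(ii)] If $\vartheta>\frac12$, then $\min_{t\le\ts}e(x(t))\le C\delta^{\vartheta/(3\vartheta-1)}$.
\item[(iii)] If the Hessian of $f|_{\mathcal M}$ at $\bar x$ is positive definite, then $|\xs-\bar x|+e(\xs)\le C\delta$. If $|I|=n$, then $\xs=\bar x$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:slack} gives $\xs\in\mathcal M$. The nearest point map $\pi$ onto a $C^2$ manifold is $C^1$ near the manifold, and $D\pi(x)=(\mathrm{Id}-\mathcal W)^{-1}\Pi(\pi(x))$, where $\mathcal W$ is the shape operator for the normal vector $x-\pi(x)$ \cite{LS}. Put $z=\pi(x)$. By (A3$'$), $|x-z|\le C\sigma$, and so $D\pi(x)=\Pi(z)+O(\sigma)$.

We have $\Pi(z)\nabla g_i(x)=O(\sigma)$ for $i\in I$. By \eqref{mult}, all $y_i$ are bounded, and $y_i=O(\sigma)$ for $i\notin I$. As $|\nabla f|v=\sum_iy_i\nabla g_i$, it follows that $\Pi(z)v(x)=O(\sigma)$. Hence
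\[
\dot z=-G(z)/|\nabla f(z)|+O(\sigma).
\]
By Young's inequality and Lemma \ref{lem:slack}, the function $E(t)=f(z(t))-f(\bar x)$ satisfies
\begin{equation}\label{E}
\dot E\le-c|G|^2+C\delta^2(\ts-t)^2\qquad\text{on }[\ts-T_0,\ts).
\end{equation}

Let $\vartheta>\frac12$. Put $\varepsilon=\delta^{\vartheta/(3\vartheta-1)}$ and $T=\varepsilon/\delta=\varepsilon^{1/\vartheta-2}$. Since $\varepsilon=o(\sqrt\delta)$, we have $T\le T_0$ for small $\delta$. On $J=[\ts-T,\ts)$, we have $\sigma\le C\varepsilon$ and $\dot E\le-c|G|^2+C\varepsilon^2$. Suppose that $|G|>A\varepsilon$ on all of $J$, where $A$ is a large constant. Then \eqref{loj} gives $\dot E\le-c\max\{(A\varepsilon)^2,|E|^{2\vartheta}\}$, and
\[
T\le C\int_{-\infty}^\infty\frac{dw}{\max\{(A\varepsilon)^2,|w|^{2\vartheta}\}}\le C(A\varepsilon)^{1/\vartheta-2}=CA^{1/\vartheta-2}\,T .
\]
This is false for large $A$. So $|G|\le A\varepsilon$ at some time $t_1\in J$. By \eqref{loj} and \eqref{E},
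\[
E(\ts)\le E(t_1)+C\varepsilon^2T\le C\varepsilon^{1/\vartheta},
\]
which is (i). At $z=z(t_1)$, we can write $G=\nabla f+\sum_{i\in I}\hat y_i\nabla g_i$. The coefficients $\hat y_i$ are close to $\bar y_i$ and hence positive. Using them at $x(t_1)$ gives $e(x(t_1))\le|G|+C\sigma\le C\varepsilon$, which is (ii).

Let $\vartheta=\frac12$. Then \eqref{E} gives $\dot E\le-cE+C\delta^2(\ts-t)^2$. Integration yields $E(\ts)\le Ce^{-cT_0}+C\delta^2\le C\delta^2$, which is (i).

If the Hessian is positive definite, then \eqref{loj} holds with $\vartheta=\frac12$, and $E(\ts)\ge c|\xs-\bar x|^2$. Also $e(\xs)\le C|\xs-\bar x|$. If $|I|=n$, then $\mathcal M=\{\bar x\}$ locally. This proves (iii).
\end{proof}

\begin{corollary}\label{cor}
Suppose that (A1), (A2) and (A3$'$) hold, the data are real-analytic, and all KKT points in $K$ are strictly complementary. Then there are $\gamma>\frac12$ and $C$ such that every trajectory satisfies
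\[
\min_{t\le\ts}e(x(t))\le C(1-\zeta)^\gamma .
\]
For $m=1$, this applies to every analytic problem that satisfies (A1)--(A4).
\end{corollary}
\begin{proof}
The KKT points in $K$ form a compact set. We cover it by finitely many neighborhoods from Theorem \ref{thm:loj}, each with an exponent in $(\frac12,1)$. By Lemma \ref{lem:basic} and the continuity of $e$, the point $\xs$ lies in one of them when $\delta$ is small. We then apply (ii), noting that $\vartheta/(3\vartheta-1)>\frac12$. For the remaining $\delta$, the claim holds because $e$ is bounded.
\end{proof}

\section{Lower bounds of the solution error}\label{sec:lower}
All examples concern the flow in the plane, with $x=(\xi,\eta)$. They rest on one observation.

\begin{lemma}\label{lem:strip}
Let $X,H,P>0$ with $2PH<\delta X$. Let $x(t)$ be a $C^1$ curve in $\{\eta\le0\}$ with $\xi(0)\ge2X$. Suppose that, whenever $X\le\xi\le2X$,
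\[
\dot\xi\ge0\ \text{ if }\eta<-H,\qquad\quad \dot\xi\ge-P\ \text{ and }\ \dot\eta\ge\delta/2\ \text{ if }\eta\ge-H .
\]
Then $\xi\ge X$ along the whole curve.
\end{lemma}
\begin{proof}
Otherwise there is a time interval on which $\xi$ passes from $2X$ to $X$ and stays between these values. On this interval, $\xi$ cannot decrease before $\eta\ge-H$. From then on, $\eta$ rises at rate at least $\delta/2$, so at most the time $2H/\delta$ remains. Thus $\xi$ decreases by at most $2PH/\delta<X$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
The following statements hold for all small $\delta$. In (i)--(iii), $m=1$ and (A1)--(A4) hold.
\begin{itemize}
\item[(i)] There is a convex problem, depending on $\delta$, for which $r(\xs)$ and $f(\xs)-f^\star$ are at least $c\delta^{2/3}$. Here $M$ and $c$ are absolute constants.
\item[(ii)] For $p>2$ and $1<k<p/2$, there is a fixed convex problem with \eqref{G} for which
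\[
r(\xs)\ge c\delta^{\frac{p-1}{p+k-2}},\qquad f(\xs)-f^\star\ge c\delta^{\frac p{p+k-2}} .
\]
\item[(iii)] For even $p\ge2$, there is a fixed polynomial problem, strongly convex if $p=2$, whose minimizer has \L ojasiewicz exponent $\vartheta=1-1/p$ and for which
\[
\min_te(x(t))\ge c\delta^{\frac{\vartheta}{3\vartheta-1}},\qquad f(\xs)-f^\star\ge c\delta^{\frac1{3\vartheta-1}} .
\]
\item[(iv)] For even $p\ge2$, there is a fixed convex problem with two linear constraints, satisfying the assumptions of Theorem \ref{thm:power}, on which the logarithmic barrier gives $f(\xs)-f^\star\ge c\delta^{p/(2p-3)}$. There is another one, with quadratic growth but without strict complementarity, on which it gives $|\xs-x^\star|\ge\sqrt\delta/7$.
\end{itemize}
\end{theorem}
\begin{proof}
In every example, $f$ is coercive, the origin is the unique solution, and $f^\star=0$. In the convex examples $f$ takes negative values outside the feasible set, which implies (A2). In (ii)--(iv), we fix a strictly feasible $x_0$ with $\xi>0$ near the origin, so that $K$ is as small as we need.

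In (i)--(iii), we take $g=\eta$, and $\partial_\eta f\le-\frac12$ holds on $K$. With $u_1$ the first component of $u$,
\[
\dot\xi=-u_1,\qquad|u_1|\le2|\partial_\xi f|,\qquad\dot\eta=\sqrt{1-u_1^2}-\zeta\ge\delta-u_1^2,\qquad r\ge|u_1| .
\]
In all cases below, $|u_1|\le P$ where $X\le\xi\le2X$ and $\eta\ge-H$, and $P^2\le\delta/2$ for small $\delta$. This gives the condition $\dot\eta\ge\delta/2$ of Lemma \ref{lem:strip}.

(i) Let $a=\delta^{1/3}/4$, $q=2+1/\log(1/\delta)$, $x_0=(1,-\frac18)$ and
\[
f=-\eta+(\eta+a\xi^2)_+^q+(|\xi|-1)_+^3 .
\]
Then $K\subset[-\frac32,\frac32]\times[-\frac18,0]$, and $M$ can be chosen independently of $\delta$. Lemma \ref{lem:strip} applies with $X=\frac12$, $H=a$ and $P=12a^2$. At $\xs$, we therefore have $f\ge(a/4)^q$ and $\partial_\xi f\ge qa(a/4)^{q-1}$. Both are at least $ca^2$, because $(a/4)^{q-2}\ge c$.

(ii) Let $q=p/k>2$ and
\[
f=-\eta+(\eta+|x|^k)_+^q .
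\]
This function is convex. It is $C^2$, since its Hessian is $O(|x|^{q-2})$ near the origin. For $\eta\le0$, we have $f\ge\min\{|x|^k/2,\,2^{-q}|x|^p\}$, which gives \eqref{G}.

We arrange that $|x|^{k-1}\le\frac12$ on $K$. At points of $K$ with $\xi>0$ and $\partial_\xi f\neq0$, we then have $|\eta|<|x|^k\le|x|/2$. Hence $|x|\le2\xi$ and $0<\partial_\xi f\le p|x|^{p-1}$ there. Lemma \ref{lem:strip} applies with $H=(4X)^k$, $P=2p(4X)^{p-1}$ and $X=c\delta^{1/(p+k-2)}$. On the boundary, $f=\xi^p$ and $\partial_\xi f=p\xi^{p-1}$, so the bounds follow.

(iii) Let
\[
f=-\eta+\eta^2+\xi\eta+\xi^p/p .
\]
For $\eta\le0$ and $x\ne0$, we have $f>0$. This is clear for $\xi\le1$, and for $\xi>1$ it follows from $f\ge\xi^p/p-(\xi-1)^2/4>0$. If $\partial_\xi f=\eta+\xi^{p-1}$ vanishes at a feasible point, then $\xi\ge0$ and $\partial_\eta f=\xi-1-2\xi^{p-1}<0$. Thus (A2) holds. On the boundary $f=\xi^p/p$, so $\vartheta=1-1/p$.

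Lemma \ref{lem:strip} applies with $H=(2X)^{p-1}$, $P=2H$ and $X=c\delta^{1/(2p-3)}$. Hence $f(\xs)\ge X^p/p$. In the definition of $e$, a multiplier $y\le\frac14$ gives a value of at least $\frac14$. A multiplier $y>\frac14$ gives at least $|\eta+\xi^{p-1}|+|\eta|/4\ge\xi^{p-1}/4$. So $e\ge X^{p-1}/4$ along the trajectory. Finally, $\frac{p-1}{2p-3}=\frac\vartheta{3\vartheta-1}$ and $\frac p{2p-3}=\frac1{3\vartheta-1}$.

(iv) Let
\[
f=-\eta+\eta_+^3+\xi^p/p,\qquad g_1=\eta,\qquad g_2=-\xi-b,\qquad b\in\{0,1\}.
\]
With $w=|\eta|/(\xi+b)$, we have $v=(-w,1)/\sqrt{1+w^2}$. Hence
\[
\dot\xi=-u_1+\frac{\zeta w}{\sqrt{1+w^2}},\qquad\dot\eta\ge\delta-u_1^2,\qquad|u_1|\le|\xi|^{p-1}.
\]
Put $P=(2X)^{p-1}$, with $X$ so small that $P\le\frac13$. In the strip $X\le\xi\le2X$, we have $\dot\xi\ge-P$, and $\dot\xi\ge0$ if $w\ge3P$. So we can take $H=3P(2X+b)$. For $b=1$, Lemma \ref{lem:strip} applies with $X=c\delta^{1/(2p-3)}$. For $b=0$ and $p=2$, it applies with $X=\sqrt\delta/7$.
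\end{proof}

\begin{remark}
Part (i) matches the first bound of Theorem \ref{thm:convex} up to a constant. Letting $k\to p/2$ in (ii), and taking $p=2$ in (iii), shows that no exponent in that theorem can be increased, even with a problem-dependent constant. Part (iii) matches Theorem \ref{thm:loj} for $\vartheta=1-1/p$. As $p\to\infty$, the exponents in (iii) and (iv) tend to $1/2$. Thus the exponent in Corollary \ref{cor} must depend on the problem, and the change of barrier in Theorem \ref{thm:power} is necessary.
\end{remark}

\section{Discussion}\label{sec:disc}
The slow approach to the boundary that makes GDAM take time of order $1/(1-\zeta)$ also makes it more accurate than \eqref{old} indicates. For a convex problem with one constraint, the exact worst-case exponent is $2/3$, and it rises to $1$ under quadratic growth. With multiple constraints, the exponent depends on the barrier, and power barriers have a better worst case than the logarithmic one.

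Several questions remain open. Our results for multiple constraints concern the flow, and a large $\kappa$ may make its discretization stiff. We have not proved that the exponent of Theorem \ref{thm:power} is optimal for a fixed $\kappa$. For degenerate nonconvex problems, we improve the KKT error at the best point of the trajectory, and only the objective value at its end point. Semidefinite constraints and the accelerated implementation of \cite{CBGY} are not covered.

\end{document}
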